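# In-Order Delivery Delay Near Full Efficiency When Packets Can Be Split

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport layer coding lowers in-order delivery delay at the price of receptions that carry nothing new. Selective repeat ARQ wastes nothing, but with $T$ packets in flight its mean delay is of order $\log T$ round trips. We ask how much waste is needed to remove this logarithm, and whether it matters that redundancy is sent in whole packets. We assume a saturated sender, independent erasures with a known and fixed probability $\epsilon$, error-free delayed feedback, delivery times that do not depend on packet contents, and packets whose length may grow with $T$. As $T\to\infty$, the least mean delay at efficiency $1-\delta$ forms a staircase. It is 0, 1, 2 and 3 round trips on successive ranges of $\delta$ ending at $T^{-2}$. It then remains at $3+\Theta(\sqrt\epsilon)$ round trips, for small $\epsilon$, down to $\delta=\exp(-T^\beta)$ for every $\beta<1/3$. We also find its order for every $\delta\le1/T$, and show that selective repeat is exactly optimal at $\delta=0$. The upper bounds come from spreading each retransmission over many packets. Linear codes that combine whole packets need an unbounded number of round trips once $\delta T\to0$.

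## I. Introduction

A reliable transport protocol holds back every packet that arrives behind a loss. Under selective repeat automatic repeat request (SR-ARQ), a packet therefore waits for the unluckiest of the packets in flight ahead of it. If a round trip lasts $T$ slots and packets are erased with probability $\epsilon$, this wait is about $\log_{1/\epsilon}T$ round trips.

Cloud, Leith and Médard [1] shorten the wait by adding coded packets to each generation and to each retransmission. They measure the cost by the efficiency $\eta$, the number of source packets delivered per packet received. Their rate-delay curves end at SR-ARQ for $\eta=1$, and they fall steeply as soon as a little efficiency is given up. When their scheme calls for a fractional number of coded packets, the number is rounded at random.

This paper answers two questions about that end of the curve. How much efficiency must be given up to escape the delay of SR-ARQ? And is anything lost by sending redundancy in whole packets?

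A rough calculation shows how the questions are linked. Suppose the receiver lacks $l$ degrees of freedom (dofs). If they are sent as whole packets, the number that arrive is uncertain by about $\sqrt l$, and a sender that must avoid waste has to fall short by about that much. If they are sliced thinly across $T$ packets, the uncertainty is only $l/\sqrt T$. Ignoring logarithms, the shortfall then goes from $T$ to $\sqrt T$, to $1$, and to $1/\sqrt T$. After three round trips it fits into one packet, which can be repeated until it arrives without any waste.

We prove that this strategy works and that no code does substantially better. The table gives the least mean delay at efficiency $1-\delta$, in round trips, for fixed $\epsilon$ and $T\to\infty$. The model is that of Section III: a saturated sender, independent erasures of known probability, reliable feedback, and long packets.

| Wasted fraction $\delta$ | All codes | Whole-packet linear codes |
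|---|---|---|
| $T^{-\alpha}$, $0<\alpha<1/2$ | $0$ | |
| $T^{-\alpha}$, $1/2<\alpha<1$ | $1$ | |
| $T^{-\alpha}$, $1<\alpha<3/2$ | $2$ | $\ge\log_{1/\epsilon}\ln T$ |
| $T^{-\alpha}$, $3/2<\alpha<2$ | $3$ | $\ge\log_{1/\epsilon}\ln T$ |
| $T^{-\alpha}$, $\alpha>2$ | $3+\Theta(\sqrt\epsilon)$ | $\ge\log_{1/\epsilon}\ln T$ |
| $e^{-T^\beta}$, $0<\beta<1$, $\frac2{1-\beta}\notin\mathbb Z$ | $\lceil\frac2{1-\beta}\rceil+\Theta(\sqrt\epsilon)$ | $\ge\beta\log_{1/\epsilon}T$ |
| $0$ | exactly SR-ARQ | exactly SR-ARQ |

The lower bounds in the last column hold up to a factor $1-o(1)$. The terms $\Theta(\sqrt\epsilon)$ refer to $\epsilon\le1/2$ with $\beta$ fixed, and Theorem 7 gives explicit constants.

Section II reviews earlier work, and Section III gives the model and the algorithm. Section IV bounds what an arbitrary code can accomplish in one round trip. The algorithm is analyzed in Section V, and the matching lower bounds follow in Section VI. Section VII treats whole-packet codes, and Section VIII concludes.

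## II. Related Work

The resequencing delay of SR-ARQ is classical [2], [3]. Joshi, Kochman and Wornell [4] trade throughput against a decoding exponent under block-wise feedback. Karzand et al. [5] analyze a code with evenly spaced coded packets. Garrido, Leith and Agüero [6] and Cohen et al. [7] use delayed feedback to schedule such packets. These works bound the performance of particular families of whole-packet codes, and [7] remarks that an exact characterization of the trade-off may be intractable. Sahai [8] proves converses for general streaming codes, but they concern the error exponent at a fixed rate as the deadline grows.

The closest work, apart from [1], is that of Ghaderi and Towsley [9]. They show that coding over blocks comparable to the window removes the logarithmic factor in the delay of SR-ARQ while keeping the same asymptotic throughput. We determine how fast the loss of throughput can vanish and how many round trips each speed costs, with lower bounds that cover nonlinear codes as well. A related balance between overshoot and number of stages appears in Bartroff's work on multistage sampling [10]. There the noise of a stage is the square root of its size, as it is for whole packets.

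The components of our algorithm are not new. Laying codewords of different rates across a set of packets is priority encoding transmission [11]. Taubman and Thie [12] re-protect the missing part of such codewords in later frames for scalable video. Ooi and Wornell [13] build feedback codes by repeatedly encoding what the receiver still lacks. We add a choice of rates that keeps the waste very small, an uncoded packet that completes the recovery, and the analysis. The lower bounds use two standard tools of percolation theory, sprinkling and Harris's inequality [14].

## III. Coding Algorithm and System Model

### A. System Model

One packet is sent in each slot and is erased independently with probability $\epsilon\in(0,1)$. We write $p=1-\epsilon$. When the sender forms the packet $X_t$ of slot $t$, it knows the fate of all slots up to $t-T$. Let $\mathcal F_t$ be the $\sigma$-field generated by the erasures up to slot $t$ and by any randomness that the two ends share.

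Packets are vectors in $\mathbb F_q^m$. The source packets are independent and uniform and, as in [1], always available. A *code* specifies a nondecreasing sequence $A_t$ and a map from the first $A_t$ source packets to $X_t$, both determined by $\mathcal F_{t-T}$. The map need not be linear, and an idle slot counts as a constant packet. In a *whole-packet code*, each $X_t$ is a linear combination of source packets with coefficients in $\mathbb F_q$. SR-ARQ and the scheme of [1] are of this kind.

Let $Y_t$ be the packets received by the end of slot $t$. Let $N_t$ be the largest $j$ such that, for the realized erasure pattern, the first $j$ source packets are a function of $Y_t$. Delivery is thus error-free, and its timing does not depend on packet contents. The efficiency and the mean in-order delay are
$$
\eta=\liminf_{h\to\infty}\frac{\mathbb E[N_h]}{ph},\qquad
D=\limsup_{h\to\infty}\frac{\sum_{t\le h}\mathbb E[A_t-N_t]}{\mathbb E[N_h]}.
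$$
The sum is the total time that source packets spend between first use and delivery. Hence $D$ is the delay studied in [1], less the fixed transmission and propagation times.

Define $D^*(T,\delta)$ as the infimum of $D$ over all $q$, all $m$ and all codes with $\eta\ge1-\delta$. It is nonincreasing in $\delta$. Throughout, $L=\ln(1/\delta)$, and implied constants may depend on $\epsilon$.

### B. Coding Algorithm

The slots are divided into frames, which are assigned cyclically to $b\ge2$ *lanes*. Set
$$
n=\Big\lceil\frac T{b-1}\Big\rceil,\quad k^+=\lceil pn+\sqrt{nL}\rceil,\quad k^-=\lfloor pn-\sqrt{nL}\rfloor,\quad g=\frac{k^+-k^-}{k^+}.
$$
We use the algorithm only when $1\le L\le cn$ for a small constant $c=c(\epsilon)$. Then $1\le k^-<k^+\le n$, $g\le1/2$ and $g=\Theta(\sqrt{L/n})$.

A frame contains $n$ packets that form the columns of an $m\times n$ array over $\mathbb F_q$, with $q\ge n$. Each row is a Reed-Solomon codeword. A row of dimension $k$ carries $k$ payload symbols, and any $k$ of its entries determine them. The front of the payload goes into a special *head*, of which there are two versions.

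* **Version A.** The head consists of the first $m_0$ rows, which have dimension $k^-$. The other rows have dimension $k^+$.
* **Version B.** The head is one additional *lead packet*, which carries $m$ symbols uncoded. All rows have dimension $k^+$, and we put $m_0=0$.

At least $T$ slots separate consecutive frames of a lane, so the feedback needed below is available.

> **Algorithm 1: Frame Generation**
>
> 1. Start with an empty payload. If the lane has no previous frame, go to step 4. Otherwise, let $K$ be the number of columns received in that frame.
> 2. If that frame had a lead packet and it was erased, append its $m$ symbols.
> 3. For each row of that frame in order, append the first $(k-K)^+$ of its erased entries, where $k$ is the row's dimension.
> 4. Fill the rest of the payload with the next symbols of the source stream.
> 5. Place the payload in order into the head and then the remaining rows. Encode and transmit.

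We call the symbols of steps 2 and 3 *returned*. They always fit, because no row or lead packet returns more than it holds. The receiver can recompute the layout from the erasure pattern, so no coding header is needed.

## IV. Preliminaries

This section applies to an arbitrary code. Entropies are taken over the source alone, with the erasure pattern and shared randomness fixed, and are measured in packets. They are therefore random variables.

Let $H_t=H(Y_t)$, so that $N_t\le H_t\le A_t$. Let $R(s,t)$ be the number of receptions in slots $s+1,\dots,t$. The *waste* in those slots is
$$
W(s,t)=R(s,t)-(H_t-H_s)\ge0.
$$

A *round* is a set $I$ of at most $T$ consecutive slots starting at some slot $s+1$. Its encoding maps are determined by $\mathcal F_s$. A *target* is a finite set $M$ of source packets determined by $\mathcal F_s$. Its *deficit* before the round is $l=H(M\mid Y_s)$, and $l'$ denotes its deficit afterwards. The deficit generalizes the number of missing dofs in [1].

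Lemmas 1 to 4 concern one round and are conditional on $\mathcal F_s$. Let $S\subseteq I$ be the set of received slots, and define
$$
w(S)=|S|-H(X_S\mid Y_s),\qquad \psi(S)=|S|-H(X_S\mid M,Y_s),\qquad\omega=\mathbb E[w(S)].
$$
Thus $\omega$ is the expected waste of the round. Write $\partial_i\psi(S)=\psi(S\cup\{i\})-\psi(S\setminus\{i\})$.

**Lemma 1.** *Each $\partial_i\psi$ takes values in $[0,1]$ and is nondecreasing in $S$. Moreover, for every $S$,*
$$
l'\ge l-\psi(S),\qquad\psi(S)\le l+w(S).\tag1
$$

*Proof.* The first claim follows from $\partial_i\psi(S)=1-H(X_i\mid X_{S\setminus\{i\}},M,Y_s)$. Expanding the mutual information of $M$ and $X_S$ given $Y_s$ in two ways gives $l'=l+w(S)-\psi(S)$. Now use $w\ge0$ and $l'\ge0$. ∎

We next compare the channel with a slightly better one. Suppose $0<L\le T$, fix $\nu\in(0,1)$, and set
$$
\Delta=\frac{p\nu}2\sqrt{\frac LT},\qquad \xi=\delta^{-\nu}\omega+T\delta.
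$$
Obtain $S'$ from $S$ by adding each erased slot independently with probability $\Delta$.

**Lemma 2.** $\mathbb E[w(S')]\le\xi$.

*Proof.* The set $S'$ contains each slot independently with probability $p'=p+\epsilon\Delta$. Let $\Lambda$ be the likelihood ratio of its law to that of $S$. Since $0\le w\le T$,
$$
\mathbb E[w(S')]\le e^{\nu L}\omega+T\Pr\{\ln\Lambda(S')>\nu L\}.
$$
The variable $\ln\Lambda(S')$ is a sum of at most $T$ independent terms. The mean of each term is a binary divergence, which is at most $(p'-p)^2/(p\epsilon)\le\Delta^2/p$. The sum therefore has mean at most $\nu L/4$. Since $\Delta\le1/2$, each term has range $\ln(p'/p)-\ln(1-\Delta)\le2\Delta/p$. Hoeffding's inequality bounds the probability by
$$
\exp\Big(-\frac{2(3\nu L/4)^2}{T(2\Delta/p)^2}\Big)=e^{-9L/8}\le\delta.\qquad∎
$$

The next lemma shows that a round with little waste is unlikely to shrink a large deficit by a factor much smaller than $\Delta$. We use Harris's inequality [14], which states that two nondecreasing functions of independent bits are nonnegatively correlated.

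**Lemma 3.** *For $l>0$ and $\theta\ge0$,*
$$
\Pr\{l'\le\theta\}\le\frac{4\theta}{\epsilon\Delta l}+2\sqrt{\frac\xi{\epsilon\Delta l}}+\sqrt{\frac8{\epsilon l}},\tag2
$$
$$
\Pr\{l'=0\}\le p+\frac\xi{\Delta l}.\tag3
$$

*Proof.* Let $\mathcal E=\{\psi(S)\ge l-\theta\}$ and $\rho=\Pr\{\mathcal E\}$. This event is increasing, and by (1) it contains $\{l'\le\theta\}$. Put $a_i=\mathbb E[\partial_i\psi(S)]$ and $a=\sum_ia_i$. The increments of $\psi$ are nondecreasing, so $\psi(S)\le\sum_{i\in S}\partial_i\psi(S)$. Also, $\partial_i\psi$ does not depend on slot $i$. Therefore
$$
pa\ge\mathbb E[\psi(S)]\ge\rho(l-\theta).\tag4
$$
The same monotonicity and (1) give, on $\mathcal E$,
$$
\sum_{i\in S'\setminus S}\partial_i\psi(S)\le\psi(S')-\psi(S)\le\theta+w(S').
$$
Harris's inequality, applied to the slots other than $i$, gives
$$
\mathbb E[1_{\mathcal E}1_{i\notin S}\,\partial_i\psi(S)]\ge a_i\Pr\{\mathcal E,\ i\notin S\}.
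$$
Let $G=\sum_{i\notin S}a_i$. The last two displays and Lemma 2 yield
$$
\Delta\,\mathbb E[1_{\mathcal E}G]\le\theta\rho+\xi.\tag5
$$

For (2) we may assume $\theta\le l/2$, so that $a\ge\rho l/2$ by (4). The variable $G$ has mean $\epsilon a$ and variance $\epsilon p\sum_i a_i^2\le\epsilon a$. By the Cauchy-Schwarz inequality,
$$
\mathbb E[1_{\mathcal E}G]\ge\rho\epsilon a-\sqrt{\rho\epsilon a}.
$$
If $\rho\epsilon a<4$, then $\rho^2<8/(\epsilon l)$. Otherwise $\mathbb E[1_{\mathcal E}G]\ge\rho\epsilon a/2\ge\epsilon l\rho^2/4$. Solving the resulting quadratic inequality (5) bounds $\rho$ by the first two terms of (2).

For (3), take $\theta=0$ and assume $\rho\ge p$. Then $a\ge l$ by (4), and $\Pr\{\mathcal E,\ i\notin S\}\ge\rho-p$ for every $i$. Hence (5) gives $\Delta l(\rho-p)\le\xi$. ∎

A sharper bound holds when the round would waste almost nothing even if every packet arrived. Let $w^*=w(I)$, and note that $w^*\le p^{-T}\omega$.

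**Lemma 4.** *For $0<z\le1$, $\ \mathbb E[z^{l'}]\le(p+\epsilon z)^l\,z^{-w^*}$.*

*Proof.* Let $c_i=\partial_i\psi(\{j\in I:j<i\})\in[0,1]$ and $C=\sum_ic_i=\psi(I)$. Lemma 1 gives $C\le l+w^*$ and $\psi(S)\le\sum_{i\in S}c_i$. Hence $l'\ge l-C+\sum_{i\notin S}c_i$. By the concavity of $x\mapsto x^{c_i}$,
$$
\mathbb E[z^{l'}]\le z^{l-C}\prod_i(p+\epsilon z^{c_i})\le z^l\Big(\frac{p+\epsilon z}z\Big)^{C}.
$$
The ratio lies between $1$ and $1/z$, so the claim follows from $C\le l+w^*$. ∎

Finally, we convert deficits into delay. Fix $T$, a code with $\eta\ge1-\delta$ where $\delta>0$, and an integer $v_0$. Let $t$ be uniform on $\{v_0+1,\dots,h\}$, independent of everything else, and include it in $\mathcal F_0$.

We have $\mathbb E[W(0,h)]\le ph-\mathbb E[N_h]\le(p\delta+o(1))h$. For large $h$, any $v$ slots at fixed offsets within $(t-v_0,t]$ therefore have expected waste at most $v\delta$. For a round at a fixed offset in this window,
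$$
\mathbb E[\omega]\le T\delta,\qquad\mathbb E[\xi]\le2T\delta^{1-\nu}.\tag6
$$
Since $\mathbb E[N_h]\le ph$, we also have $pD\ge\limsup_h\mathbb E[A_t-N_t]$. We always let $h\to\infty$ before $T\to\infty$.

Given $\ell_0>0$, let $M_v$ consist of the first $\lceil H_{t-v}+\ell_0\rceil$ source packets. Its deficit at slot $t-v$ is at least $\ell_0$. Let $u(v)$ be the probability that $M_v$ is not fully delivered by slot $t$. The sets $M_v$ shrink as $v$ grows, so $u$ is nonincreasing.

**Lemma 5.** *For large $h$,*
$$
\mathbb E[A_t-N_t]\ge p\sum_{v=1}^{v_0}u(v)-\ell_0-\sqrt{v_0}-v_0\delta.
$$

*Proof.* Let $V$ be the largest $v\le v_0$ for which $M_v$ is not fully delivered. The value $v=0$ always qualifies, and $\mathbb E[V]=\sum_{v=1}^{v_0}u(v)$. Since $A_t\ge H_t$ and $N_t<H_{t-V}+\ell_0$,
$$
A_t-N_t\ge R(t-V,t)-W(t-v_0,t)-\ell_0.
$$
Doob's $L^2$ inequality gives $\mathbb E[\max_{v\le v_0}|R(t-v,t)-pv|]\le2\sqrt{p\epsilon v_0}\le\sqrt{v_0}$. Taking expectations completes the proof. ∎

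## V. Delay and Efficiency of the Algorithm

### A. Recovery of One Frame

A frame is *resolved* once the receiver knows its payload. It is *typical* if at least $k^-$ of its columns arrive, which by Hoeffding's inequality has probability at least $1-e^{-2L}$.

Fix a frame, and number the frames of its lane $1,2,\dots$ starting from it. Let $x_0$ be the payload size. Let $x_i$ be the number of symbols returned by those rows and lead packets of frame $i$ that hold any of its first $x_{i-1}$ payload symbols. These returned symbols open the payload of frame $i+1$. Together with the packets already received, they determine the payload of frame 1. Frame 1 is therefore resolved by the end of frame $Q+1$, where
$$
Q=\min\{i\ge0:x_{i+1}=0\}.
$$
The law of $Q$ is the same for every starting frame.

Let $y_i$ be the part of $x_i$ that is returned by rows outside the head, and put $y_0=mn$. The head returns no more than it holds. Hence at most $y_i$ of the first $x_i$ payload symbols of frame $i+1$ lie outside its head, and they occupy at most $y_i/k^++1$ rows. If that frame is typical, each of these rows returns at most $gk^+$ symbols, so $y_{i+1}\le g(y_i+n)$. As long as all frames are typical,
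$$
y_i\le g^imn+n.\tag7
$$

We now choose the remaining parameters in terms of an integer $r\ge0$.

*Version A.* Take $m=T^2$ and $m_0=\min\{m,\lceil(g^rmn+n)/k^-\rceil\}$. The head of a typical frame returns nothing. If frames $1,\dots,r+1$ are typical, then by (7) the first $x_r$ symbols of frame $r+1$ lie in its head, and $x_{r+1}=0$. For this version put $\Gamma=0$.

*Version B.* Take $m=2n$, and require $g^rn\le1/2$. Then (7) gives $y_i\le m$ for $i\ge r$. At the first $i\ge r$ whose lead packet arrives we have $x_i\le m$, so that only lead packets matter afterwards. The next lead packet to arrive resolves frame 1. Let $\Gamma$ be the number of lead packets erased before the second arrival among frames $r,r+1,\dots$. Then $\mathbb E[\Gamma]=2\epsilon/p$.

In both versions, $Q\le r+\Gamma$ if the first $r+\Gamma+1$ frames are typical. The argument can also be restarted at any frame, because it began with a full payload. Any $r+1$ consecutive typical frames thus resolve frame 1, provided in Version B that their last two lead packets arrive. If $(r+1)e^{-2L}\le1/2$, it follows that
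$$
\Pr\{Q\ge j(r+1)\}\le(1-p^2/2)^j,\qquad j\ge0.\tag8
$$
For fixed $r$ and $L\to\infty$ we have $\Pr\{Q>r+\Gamma\}\to0$, and (8) gives uniform integrability. Hence
$$
\mathbb E[(Q-r)^+]\le\mathbb E[\Gamma]+o(1).\tag9
$$

### B. Head-of-Line Blocking

Now number all frames consecutively, and consider a slot $t$ in frame $f$. Let $f-F$ be the oldest earlier frame that is unresolved when frame $f$ starts, with $F=0$ if there is none. A payload has at most $m(k^++1)$ symbols, so
$$
A_t-N_t\le(F+1)(k^++1)+2.
$$
Resolving a frame resolves its predecessor in the lane. If $F\ge j\ge1$, one of the frames $f-j,\dots,f-j-b+1$ is therefore unresolved. Frame $f-i$ can be unresolved only if its own value of $Q$ satisfies $bQ\ge i$. Thus $\Pr\{F\ge j\}\le b\Pr\{bQ\ge j\}$. Using this bound for $j>rb$, and the bound 1 otherwise, gives
$$
\mathbb E[A_t-N_t]\le(k^++1)\big(rb+1+b^2\,\mathbb E[(Q-r)^+]\big)+2.\tag{10}
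$$
The delay $D$ is at most the right side divided by $p\eta$.

### C. Efficiency

The number of fresh symbols in a frame is its payload size less the number of symbols returned into it. This equals the number of symbols received in the lane's previous frame, less $\sum_{\text{rows}}(K-k)^+$. By (10), fresh symbols are delivered at the rate at which they enter. We have $\mathbb E[(K-k^+)^+]\le ne^{-2L}$ and $(K-k^-)^+\le(K-k^+)^++gn$. Therefore
$$
1-\eta\le\frac1p\Big(\frac{gm_0}m+\delta^2\Big).\tag{11}
$$

These estimates give the following upper bounds.

**Theorem 6.** *Fix $\epsilon$ and let $T\to\infty$.*

*(a) If $\delta=T^{-\alpha}$, $r\in\{0,1,2,3\}$ and $0<\alpha<(r+1)/2$, then $\limsup D^*/T\le r$.*

*(b) If $r$ is fixed, $L\to\infty$ and $T(L/T)^{r/2}\to0$, then*
$$
\limsup D^*/T\le r+\sqrt{8(r+1)\epsilon/p}+8\epsilon/p.
$$

*(c) For a small constant $c>0$, and uniformly for $\ln T\le L\le cT$, we have $D^*=O\big(T\ln T/\ln(2+T/L)\big)$.*

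*Proof.* In (a), use Version A. Then $m_0/m=O(g^r+T^{-2})$, so (11) gives $1-\eta=O(g^{r+1}+T^{-2}+\delta^2)=o(\delta)$. In (b) and (c), use Version B, for which $1-\eta\le\delta^2/p\le\delta$. The hypothesis of (b) ensures that $g^rn\le1/2$ for fixed $b$ and large $T$.

In (a) and (b) we have $k^+=(1+o(1))pT/(b-1)$, so (9) and (10) give
$$
\limsup\frac DT\le\frac{rb+1+b^2\,\mathbb E[\Gamma]}{b-1}.
$$
For (a), let $b\to\infty$. For (b), take $b-1=\lceil\sqrt{(r+1)p/(2\epsilon)}\rceil$ and use $b^2/(b-1)\le(b-1)+3$.

For (c), take $b=2$ and $r=\lceil\ln(2T)/\ln(1/g)\rceil$. If $c$ is small, then $1/g\ge(2+T/L)^{1/4}$, so $r=O(\ln T/\ln(2+T/L))$. By (8), $\mathbb E[Q]=O(r)$, and (10) gives $D=O(rT)$. ∎

## VI. Minimum In-Order Delivery Delay

We now bound the delay of an arbitrary code with $\eta\ge1-\delta$, using the random slot $t$ of Section IV. There are four cases. In the first three, all estimates are uniform over codes.

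### A. Case 1: The Integer Steps

Suppose that one of the following holds.

* $\delta=T^{-\alpha}$, $r\in\{1,2,3\}$ and $\alpha>r/2$. Choose $\nu$ with $\alpha(1-\nu)>r/2$, and with $\alpha(1-\nu)>2$ if $\alpha>2$.
* $\delta=e^{-T^\beta}$, $0<\beta<1$ and $r=\lceil2/(1-\beta)\rceil$. Choose $\nu=1/2$.

Set $v_0=(r+2)T$, $\gamma=(\ln T)^{-1/4}$ and $\ell_i=\gamma T(\gamma\Delta)^i$. Then
$$
\ell_{r-1}\to\infty,\qquad \mathbb E[\xi]/\ell_r\to0.\tag{12}
$$
In the first setting this follows from (6), because $\ell_2=\Theta(\gamma^3\ln T)$ and $\ell_r=T^{1-r/2+o(1)}$. In the second it follows from (6), because $\ell_i=T^{1-i(1-\beta)/2+o(1)}$ and $r-1<2/(1-\beta)$.

Take $rT\le v\le v_0$, and follow $M_v$ through $r$ rounds of $T$ slots starting after slot $t-v$. Let $l_i$ be its deficit after $i$ rounds, so that $l_0\ge\ell_0$. For $i<r$, inequality (2) and Jensen's inequality give
$$
\Pr\{l_i\ge\ell_i,\ l_{i+1}<\ell_{i+1}\}\le\frac{4\gamma}\epsilon+2\sqrt{\frac{\mathbb E[\xi]}{\epsilon\ell_r}}+\sqrt{\frac8{\epsilon\ell_{r-1}}}.
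$$
The right side tends to zero by (12). Hence
$$
\Pr\{l_r\ge\ell_r\}\to1.\tag{13}
$$
In particular $u(rT)\to1$, and Lemma 5 gives $D\ge(r-o(1))T$.

### B. Case 2: The Cost of the Last Packet

Continue with Case 1, assuming either that $\alpha>2$ and $r=3$, or that $\delta=e^{-T^\beta}$. We now also have $\mathbb E[\xi]/(\Delta\ell_r)\to0$. By (3) and (13), a further round leaves the target unfinished with probability at least $\epsilon-o(1)$. The sender must choose between trying often, and so failing often, and waiting between tries.

To quantify this, let $J=\lfloor\sqrt{2/\epsilon}\rfloor$, $\tau=\lfloor T/J\rfloor$ and $u_j=u(rT+j\tau)$. For $1\le j\le J$, let $\mathcal C_j$ be the event that $M_{rT+(j+1)\tau}$ is delivered by slot $t-j\tau$. This is the complement of the event that defines $u_1$, with $t$ shifted by $j\tau$. Since $t$ is uniform on a long interval, $\Pr\{\mathcal C_j\}=1-u_1+o(1)$.

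By (13), the larger target $M_{rT+j\tau}$ has deficit at least $\ell_r$ at slot $t-j\tau$ with probability $1-o(1)$. The remaining $j\tau\le T$ slots form one round, and $\mathcal C_j$ is determined before it begins. By (3), the probability that $\mathcal C_j$ occurs and the larger target is still undelivered at slot $t$ is at least $\epsilon\Pr\{\mathcal C_j\}-o(1)$. Therefore
$$
u_j-u_{j+1}\ge\epsilon(1-u_1)-o(1).
$$
It follows that $u_j\ge(J+1-j)\epsilon(1-u_1)-o(1)$, and so
$$
\frac1J\sum_{j=1}^Ju_j\ge\max\Big\{\frac{u_1}J,\ \frac{\epsilon(J+1)}2(1-u_1)\Big\}-o(1)\ge\sqrt{\frac\epsilon8}-o(1).
$$
The last step holds because $1/J$ and $\epsilon(J+1)/2$ are both at least $\sqrt{\epsilon/2}$. Since $\sum_vu(v)\ge rT\,u(rT)+\tau\sum_{j=1}^Ju_j$, Lemma 5 gives
$$
D\ge\big(r+\sqrt{\epsilon/8}-o(1)\big)T.
$$

### C. Case 3: $\sqrt T\le L\le T$

Here the number of rounds may grow with $T$, so we track a moment of the deficit. Let $\varphi(l)=\min\{1,l^{-1/2}\}$, with $\varphi(0)=1$. Take $\nu=1/2$, $\ell_0=\sqrt T$ and $B=7/\sqrt{\epsilon\Delta}$.

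In a single round, $\mathbb E[\varphi(l')]\le\int_0^1\Pr\{l'\le y^{-2}\}\,dy$. Apply (2) with its first term capped at 1, and use $\int_0^\infty\min\{1,x/y^2\}\,dy=2\sqrt x$. For $l\ge1$ this gives
$$
\mathbb E[\varphi(l')]\le\frac{4+2\sqrt\xi+\sqrt8}{\sqrt{\epsilon\Delta l}}\le B\big(\varphi(l)+\sqrt\xi\big).
$$
The final bound also holds for $l<1$, since then $\varphi(l)=1$. By (6), $\mathbb E[\xi]\le1/\ell_0$ for large $T$. Following $M_{rT}$ through $r$ rounds, with $v_0=rT$, we obtain
$$
1-u(rT)\le\mathbb E[\varphi(l_r)]\le\Big(B^r+\sum_{i=1}^rB^i\Big)\ell_0^{-1/2}\le3B^r\ell_0^{-1/2}.
$$
This is at most $1/2$ for $r=\lfloor\ln(\ell_0/36)/\ln B^2\rfloor$. Since $B^2=O(\sqrt{T/L})$, this $r$ is at least 1 for large $T$ and is $\Omega(\ln T/\ln(2+T/L))$. Lemma 5 gives
$$
D=\Omega\Big(\frac{T\ln T}{\ln(2+T/L)}\Big).\tag{14}
$$
By monotonicity in $\delta$, (14) extends to $L>T$. For $\ln T\le L<\sqrt T$ it asserts only that $D=\Omega(T)$, which follows from Case 1 with $\alpha=r=1$.

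### D. Case 4: $\delta=0$

We first recall the delay of SR-ARQ (see [2], [3]). A new packet waits for itself and for the packets sent in the $T-1$ preceding slots. Each is repeated every $T$ slots until it arrives. Write $v=(r-1)T+i$ with $r\ge1$ and $0\le i<T$. After $v$ further slots, $i$ of these packets have had $r+1$ chances and the others have had $r$. Hence
$$
D_{\rm ARQ}=\sum_{r\ge1}\sum_{i=0}^{T-1}\Big[1-(1-\epsilon^r)^{T-i}(1-\epsilon^{r+1})^i\Big]=T\log_{1/\epsilon}T+O(T).\tag{15}
$$
The estimate holds because each bracket lies between $1-(1-\epsilon^{r+1})^T$ and $1-(1-\epsilon^r)^T$.

Now fix $T$, $v_0>T$, $\kappa\in(0,1)$ and any code with $\eta=1$. The waste bounds of Section IV hold for every $\delta>0$. As $h\to\infty$, both $W(t-v_0,t)$ and the value $w^*$ of each round in this window therefore tend to zero in probability.

For $0\le v<v_0-T$, let $\mathcal G_v$ be the event that slot $t-v-T$ is received, and put
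$$
j_v=\lceil H_{t-v_0}-\kappa\rceil+R(t-v_0,\ t-v-T)+T.
$$
The indices $j_v$ for which $\mathcal G_v$ occurs are distinct and at most $j_0$.

The packets in $Y_{t-T}$ and all $T$ packets sent in the last round are functions of the first $A_t$ source packets. Thus $A_t\ge H_{t-T}+T-w^*$. Since $A_t$ is an integer, $A_t\ge j_0$ with probability tending to one. Consequently,
$$
\mathbb E[A_t-N_t]\ge\sum_v\Pr\{\mathcal G_v,\ N_t<j_v\}-o(1).\tag{16}
$$

Write $v=(r-1)T+i$ as above, and let $s=t-rT$, so that $t-v-T=s-i$. Both $j_v$ and $\mathcal G_v$ are determined by $\mathcal F_s$. At slot $s$, the first $j_v$ source packets have deficit
$$
l_0\ge j_v-H_s\ge T-R(s-i,s)-\kappa.
$$
Let $z_0\in(0,1)$ and $z_{j+1}=p+\epsilon z_j$. Apply Lemma 4 to the $r$ rounds between $s$ and $t$, starting with the last. By bounded convergence,
$$
\Pr\{\mathcal G_v,\ N_t\ge j_v\}\le\mathbb E[1_{\mathcal G_v}z_0^{l_r}]\le\mathbb E[1_{\mathcal G_v}z_r^{l_0}]+o(1)\le p\,z_r^{T-i-\kappa}z_{r+1}^{\,i}+o(1).
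$$
The last step uses the fact that $R(s-i,s)$ is binomial and independent of $\mathcal G_v$.

Insert this into (16) and let $h\to\infty$. Then let $z_0\to0$, so that $z_r\to1-\epsilon^r$, let $\kappa\to0$, and let $v_0\to\infty$. The right side of (16) becomes $p$ times the sum in (15). Hence $D\ge D_{\rm ARQ}$.

The four cases, together with Theorem 6 and the use of SR-ARQ when $L>cT$, prove the main result.

**Theorem 7.** *In the model of Section III, fix $\epsilon\in(0,1)$. Limits are taken as $T\to\infty$.*

*(a) If $r\in\{0,1,2,3\}$ and $r/2<\alpha<(r+1)/2$, then $D^*(T,T^{-\alpha})/T\to r$.*

*(b) Let $\delta=T^{-\alpha}$ with $\alpha>2$ and $r=3$. Alternatively, let $\delta=e^{-T^\beta}$ with $0<\beta<1$, $2/(1-\beta)\notin\mathbb Z$ and $r=\lceil2/(1-\beta)\rceil$. Then*
$$
r+\sqrt{\frac\epsilon8}\le\liminf\frac{D^*}T\le\limsup\frac{D^*}T\le r+\sqrt{\frac{8(r+1)\epsilon}{1-\epsilon}}+\frac{8\epsilon}{1-\epsilon}.
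$$

*(c) Uniformly for $0<\delta\le1/T$,*
$$
D^*(T,\delta)=\Theta\left(\frac{T\ln T}{\ln\big(2+T/\ln(1/\delta)\big)}\right).
$$

*(d) For every $T\ge1$, $D^*(T,0)$ equals the delay (15) of SR-ARQ.*

Part (d) confirms that SR-ARQ is the true endpoint of the rate-delay curve. Part (c) shows that its $\log T$ round trips are necessary only when the permitted waste is exponentially small in $T$.

## VII. Whole-Packet Codes

For a whole-packet code, all of the entropies in Section IV are ranks, and hence integers. We show that this forces a small deficit to be repaired essentially as SR-ARQ would repair it.

**Lemma 8.** *Consider one round of a whole-packet code, conditionally on $\mathcal F_s$. Let $d\ge2$ be an integer with $l\le d$ and $\omega<(2d^3)^{-(d+1)}$. Then, with the convention $0^0=1$,*
$$
\mathbb E[z^{l'}]\le(p+\epsilon z)^l+4/d\qquad\text{for }0\le z\le1.
$$

*Proof.* Let $\chi_i=1_{i\in S}\,\partial_i\psi(\{j\in S:j<i\})$. These are nondecreasing $\{0,1\}$-valued functions of $S$, and their sum is $\psi(S)$. For a set $P\subseteq I$, write $\chi_P=\sum_{i\in P}\chi_i$, and call $P$ *heavy* if $\mathbb E[\chi_P]\ge d^{-2}$.

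By (1), $\mathbb E[\chi_P]\le d\Pr\{\chi_P\ge1\}+\omega$. A heavy set therefore has $\Pr\{\chi_P\ge1\}\ge1/(2d^3)$. If there were $l+1$ disjoint heavy sets, Harris's inequality and (1) would give
$$
\omega\ge\Pr\{w(S)\ge1\}\ge\Pr\{\psi(S)\ge l+1\}\ge(2d^3)^{-(d+1)},
$$
contrary to the hypothesis.

The set $P_0$ of slots that are heavy on their own thus has at most $l$ elements. Also, $\mathbb E[\chi_{I\setminus P_0}]<2(l+1)d^{-2}\le4/d$. Otherwise we could greedily form $l+1$ disjoint sets outside $P_0$, each with mean in $[d^{-2},2d^{-2})$.

With probability at least $1-4/d$, we therefore have $\psi(S)\le|S\cap P_0|$, and so $l'\ge l-|S\cap P_0|$. Finally,
$$
\mathbb E[z^{l-|S\cap P_0|}]=z^{l-|P_0|}(p+\epsilon z)^{|P_0|}\le(p+\epsilon z)^l.\qquad∎
$$

Suppose now that $\delta>0$ and $\delta T\to0$. Set
$$
\lambda=\min\Big\{T,\ \ln\frac1{\delta T}\Big\},\qquad \ell_0=d=\Big\lfloor\frac\lambda{\ln^2\lambda}\Big\rfloor,\qquad r=\Big\lfloor\log_{1/\epsilon}\frac d{\ln d}\Big\rfloor,\qquad v_0=rT.
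$$
The target $M_{rT}$ contains $d$ source packets that are linearly independent modulo the packets received by slot $t-rT$. These form a target whose deficit starts at exactly $d$ and never increases.

By (6) and Markov's inequality, the hypothesis of Lemma 8 fails in a given round with probability at most $e^{-\lambda}(2d^3)^{d+1}$. This is below $1/d$ for large $\lambda$. Apply the lemma to the $r$ rounds ending at slot $t$, starting with the last, with $z=0,\ 1-\epsilon,\ 1-\epsilon^2,\dots$. We obtain
$$
1-u(rT)\le(1-\epsilon^r)^d+\frac{5r}d\le\frac{5r+1}d\to0.
$$
Since $r=(1-o(1))\log_{1/\epsilon}\lambda$, Lemma 5 gives the following.

**Theorem 9.** *Fix $\epsilon$, and let $T\to\infty$ with $\delta>0$ and $\delta T\to0$. Every whole-packet code with efficiency at least $1-\delta$, over any finite field and with any coding window, has*
$$
D\ge(1-o(1))\,T\log_{1/\epsilon}\min\Big\{T,\ \ln\frac1{\delta T}\Big\}.
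$$

At $\delta=\exp(-T^{1/4})$, for example, every whole-packet code asymptotically retains at least a quarter of the delay of SR-ARQ. Version B needs only a bounded number of round trips there, using packets of at most $2T$ symbols over a field of size $O(T)$.

## VIII. Conclusion

We studied how the rate-delay curve of transport layer coding approaches full efficiency when the bandwidth-delay product is large. SR-ARQ is optimal at the endpoint. With long packets, however, a wasted fraction smaller than every power of $1/T$ already brings the delay down to three round trips plus a term of order $\sqrt\epsilon$. No choice of generation size, window or schedule achieves a bounded number of round trips there with whole-packet linear codes.

The exact coefficient of $\sqrt\epsilon$ and the behavior at the edges of the steps remain open. Apart from Theorem 7(d), the results are asymptotic, and we have not measured the gain at practical values of $T$. The algorithm also relies on independent erasures with a known probability. Correlated losses and errors in that probability would need a separate analysis.
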